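# The Loss of Rolling Intrinsic Storage Exercise at Small Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the rolling intrinsic strategy loses against the optimal stochastic exercise of a storage as the volatility $\sigma$ tends to zero. The storage has constant rate and volume limits, a fixed terminal volume, positive operating costs and possibly a cycle constraint. The initial forward curve is assumed regular, which is an open and dense condition. For martingale price models whose Hölder norm of exponent $H<1/2$ has finite moments, we find the $\sigma^2$ term of the time value and show that the loss is $O(\sigma^{2+2H-\varepsilon})$. The exponent $2+2H$ cannot be raised. For Itô models that are smooth in the delivery time the loss is $O(\sigma^4)$. If the volatility is also deterministic to leading order, we obtain the coefficient of $\sigma^4$ in closed form, together with a correction of the exercise rule that reduces the loss to $o(\sigma^4)$. Without regularity the strategy can lose a fixed share of the time value, however small the volatility.

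## 1 Introduction

Many storage traders never solve a stochastic control problem. They optimise against today's forward curve, carry out the first step of the plan, and optimise again when the curve has moved. This is the rolling intrinsic (RI) strategy. How much of the time value does it give away?

Lesnik [1] described the intrinsic solution by a trigger price and a dead zone, and argued that the stochastic trigger agrees with the intrinsic one to leading order, whatever the price process. His simulation showed a loss of about 2% of the time value. The argument is heuristic: it averages trigger prices computed with perfect foresight, and it leaves out boundary touches. A formal expansion of the time value, without boundary effects or operating costs, is given in [2]. Lai, Margot and Secomandi [3] and Secomandi [4] find RI nearly optimal in numerical experiments, and [4] gives a theoretical basis for the benefit of re-optimising. Wu, Wang and Qin [5] improve RI by adjusting the prices it uses.

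In control theory RI is a certainty equivalent feedback. Such a feedback is optimal for linear-quadratic problems [6]. For smooth problems without state constraints it loses $O(\sigma^4)$, see Fleming [7], Mohamed et al. [8] and Messerer et al. [9]. These results do not apply to storage, where the exercise is bang-bang and the volume constraints bite. Indeed, [9] observes that state constraints may destroy the fourth-order law. For independent prices, Anunrojwong, Kumar and Kumar [10] show that a certainty equivalent rule performs poorly when the storage starts empty.

In this paper we answer the question for small volatility, positive operating costs and regular initial curves. Boundary touches and a cycle constraint are allowed. The loss is $o(\sigma^2)$ even when the spot price is rough, so that it need not be Markov or a semimartingale. The order of the loss depends on the smoothness of the price model, and for the usual factor models we compute its coefficient. We also show that the claim of [1] fails for some irregular curves.

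Two classical ideas are used. One is the reduction of a bang-bang problem to its switching times [11]. The other is the perturbation of a switching curve by small noise [12]. Our local problem near a switch is a relative of the bounded velocity follower of [13].

Sec. 2 formulates the problem and the results. Sec. 3 treats the deterministic problem. Secs. 4 and 5 treat Hölder and smooth price models. Sec. 6 gives two lower bounds, and Sec. 7 discusses the consequences.

## 2 Problem formulation

### 2.1 The storage contract

A *schedule* is a measurable function $u:[0,T_e]\to[r_{min},r_{max}]$, where $r_{min}<0<r_{max}$. It is *admissible* if the volume $q(t)=Q_{start}+\int_0^t u$ satisfies
$$Q_{min}\le q(t)\le Q_{max},\qquad q(T_e)=Q_{end},\qquad \int_0^{T_e}u^+dt\le c_{max}.$$
We allow $c_{max}=\infty$. We assume that $Q_{min}<Q_{max}$ and that an admissible schedule exists. The profit on a price curve $g$ is
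$$P_g[u]=-\int_0^{T_e}\big(ug+\gamma_{inj}u^++\gamma_{rel}u^-\big)\,dt ,$$
where $\gamma_{inj},\gamma_{rel}\ge0$ and $\gamma_{inj}+\gamma_{rel}>0$.

### 2.2 Forward curve evolution

The forward price $F(t,T)$ is a martingale in $t$, on a filtration satisfying the usual conditions. We write $F_t=F(t,\cdot)$, $s(t)=F(t,t)$, and $E_t$ for conditional expectation. The initial curve $f=F_0$ is a fixed element of the Sobolev space $\mathcal S=W^{4,2}(0,T_e)\subset C^3$, with norm $\|\cdot\|$. We consider three classes of models indexed by $\sigma$.

**(A) Hölder models.** For some $H\in(0,1/2)$, the $C^H$ norm of $(F-f)/\sigma$ on $\{0\le t\le T\le T_e\}$ has all its moments bounded uniformly in $\sigma$.

**(B) Smooth Itô models.** $F_t=f+\sigma\int_0^t\nu_r\cdot dW_r$ in $\mathcal S$. Here $W$ is a $d$-dimensional Wiener process, $\nu$ is progressive, and $\|\nu_t\|\le K(1+\|F_t\|)$. The values with $T<t$ are a smooth extension and are never traded.

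**(C) Factor models.** These are models of class (B) with $\|\nu_t-\bar\nu_t\|\le K\|F_t-f\|$, where $\bar\nu:[0,T_e]\to\mathcal S^d$ is deterministic, continuous and independent of $\sigma$.

Class (C) contains the one-factor model $dF/F=\sigma e^{-\alpha(T-t)}dW$ and its multi-factor versions. By Kolmogorov's criterion, (B) implies (A) for every $H<1/2$.

The stochastic value is $V=\sup EP_s[u]$ over progressive admissible schedules. The intrinsic value is $V_{in}=\max P_f[u]$. The RI strategy with step $\Delta$ solves the remaining intrinsic problem at times $0,\Delta,2\Delta,\dots$ and follows the solution in between. Ties are broken in any measurable way. We write $V_{RI}$ for any limit point of its expected profit as $\Delta\to0$.

Constants $K,c>0$ may change from line to line but do not depend on $\sigma$ or $\Delta$. A quantity is *negligible* if it is $O(\sigma^N)$ for every $N$.

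### 2.3 Regular curves

A *boundary arc* is a maximal interval of positive length on which the volume equals $Q_{min}$ or $Q_{max}$.

We call $f$ **regular** if there are an admissible piecewise constant schedule $\bar u$, a trigger price $\bar C(t)$ of bounded variation and a virtual cost $\bar\lambda\ge0$ with the following properties. The jumps of $\bar u$ are the *trigger times* $0<\tau_1<\dots<\tau_n<T_e$.

1. $\bar u(t)$ equals $r_{max}$, $0$ or $r_{min}$ according as $f(t)$ lies below, inside or above the dead zone $[\bar C-\gamma_{inj}-\bar\lambda,\ \bar C+\gamma_{rel}]$. Outside any neighbourhood of the trigger times, $f$ is bounded away from both edges. Near each $\tau_i$ the function $\bar C$ is constant, and $f'(\tau_i)\ne0$.
2. $\bar C$ changes only on boundary arcs. It is non-decreasing on upper arcs and non-increasing on lower arcs. Its total change is non-zero on every arc that contains neither $0$ nor $T_e$.
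3. The cycle constraint is biting if and only if $\bar\lambda>0$.

These are the optimality conditions of [1] in strict form.

Let $\rho_i=\bar u(\tau_i-)-\bar u(\tau_i+)$. Put $\chi_i=1$ and $c_i=\gamma_{inj}$ if injection starts or stops at $\tau_i$. Otherwise put $\chi_i=0$ and $c_i=-\gamma_{rel}$. Define
$$p_i(T,g)=\rho_i\,(g(T)+c_i),\qquad k_i=\rho_if'(\tau_i)>0,\qquad \langle v,v'\rangle=\sum_ik_iv_iv_i' .$$
Thus $p_i$ is the cost per unit time of postponing switch $i$.

Let $\mathcal K\subset\mathbb R^n$ be the space of shifts of the trigger times that preserve the biting constraints:
$$\sum_{\tau_i<t}\rho_iv_i=0\quad\text{for $t=T_e$ and for $t$ inside a boundary arc},\qquad \sum_i\chi_i\rho_iv_i=0\quad\text{if }\bar\lambda>0 .$$
The symbol $\perp$ refers to the ordinary dot product. By regularity, the vector $\bar y_i=p_i(\tau_i,f)$ lies in $\mathcal K^\perp$.

Put $\mathcal K_j=\{v\in\mathcal K:v_i=0\text{ for }i<j\}$. Call $j$ *free* if $\mathcal K_j\neq\mathcal K_{j+1}$, and *forced* otherwise. A forced shift is a linear function of the earlier shifts.

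For free $j$, let $w^j$ minimise $\langle v,v\rangle$ over $v\in\mathcal K_j$ with $v_j=1$. Set
$$h_j=\langle w^j,w^j\rangle,\qquad \kappa_j=h_j-k_j .$$
The $w^j$ form a $\langle\cdot,\cdot\rangle$-orthogonal basis of $\mathcal K$. Since $\sum_iw^j_i\rho_i=0$, we have $\kappa_j>0$, and
$$\xi_j=\sum_iw_i^j\rho_i\,\big(F(\tau_j,\tau_i)-f(\tau_i)\big)$$
is the move of a calendar spread up to time $\tau_j$.

Backward induction on the index gives a fact that we use repeatedly:

> **(F)** A vector orthogonal to $\mathcal K_j$ that vanishes at all forced indices $i\ge j$ vanishes at all $i\ge j$.

By counting dimensions, an element of $\mathcal K^\perp$ is therefore uniquely specified by arbitrary forced coordinates.

### 2.4 Results

**Theorem 1.** *Let $f$ be regular and let the model be of class (A). For every $\varepsilon>0$,*
$$V-V_{in}=\sum_{j\text{ free}}\frac{E\,\xi_j^2}{2h_j}+O(\sigma^{2+H-\varepsilon}),\qquad V-V_{RI}=O(\sigma^{2+2H-\varepsilon}).$$
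*For each $H\in(0,1/2)$ there are a contract, a regular curve and a model of class (A) with $V-V_{RI}\ge c\,\sigma^{2+2H}$ for small $\sigma$.*

In class (C) define, for free $j$ and all $i$,
$$\beta_j(t)=\sum_iw^j_i\rho_i\,\bar\nu_t(\tau_i),\qquad m_j=\frac{|\beta_j(\tau_j)|^2}{2k_jh_j},\qquad \mu_i(t)=-\sum_{l\text{ free},\ \tau_l>t}\frac{w_i^l\,\beta_l(t)}{h_l},$$
$$\Gamma_i(t)=\rho_i\Big(\bar\nu_t'(\tau_i)\cdot\mu_i(t)+\tfrac12f''(\tau_i)\,|\mu_i(t)|^2\Big).$$
The prime is the derivative in the delivery time. Put $m_i=0$ for forced $i$, and
$$b_j^*=\kappa_jm_j+\sum_{i>j}w_i^j\Big(\int_{\tau_j}^{\tau_i}\Gamma_i(t)\,dt-k_im_i\Big).\tag{2.1}$$

For a vector $b$ indexed by the free trigger times, the *shifted rule* postpones switch $j$ only while the intrinsic marginal gain from doing so exceeds $\sigma^2b_j$. It is defined precisely in Sec. 5.1. Let $V_b$ be its expected profit. The case $b=0$ is RI.

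**Theorem 2.** *Let $f$ be regular. In class (B), $V-V_{RI}=O(\sigma^4)$. In class (C), for every fixed $b$,*
$$V-V_b=\sigma^4\sum_{j\text{ free}}\frac{(b_j-b_j^*)^2}{2h_j}+o(\sigma^4).\tag{2.2}$$
*In particular, in class (C) the RI strategy loses $\sigma^4\sum_j(b^*_j)^2/(2h_j)+o(\sigma^4)$, and the rule with shift $b^*$ is optimal among all strategies up to $o(\sigma^4)$.*

**Theorem 3.** *For every contract of Sec. 2.1 the regular curves are open and dense in $\mathcal S$. There are a contract, a smooth irregular curve and a model of class (C) for which*
$$\liminf_{\sigma\to0}\frac{V-V_{RI}}{V-V_{in}}\ge\frac1{1+4\pi}.$$

## 3 The deterministic problem

Choose small disjoint *windows* $I_i=[\tau_i-\varepsilon_0,\tau_i+\varepsilon_0]$ on which $\bar C$ is constant and $\rho_if'\ge k_i/2$. For a schedule $u$ and $t\in I_i$, project $u(t)$ onto the interval between $\bar u(\tau_i-)$ and $\bar u(\tau_i+)$. Write the projection as $\bar u(\tau_i+)+\rho_ia(t)$, with $a\in[0,1]$. Thus $a=1$ is the regime before the switch. The *effective switching time* is
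$$x_i=\tau_i-\varepsilon_0+\int_{I_i}a\,dt .$$
We write $x_i(t)$ for the same expression with the integral stopped at $t$.

A *window schedule* equals $\bar u$ outside the windows, equals its own projection inside them, and has $x-\tau\in\mathcal K$. For small $\varepsilon_0$ every window schedule is admissible. Indeed, its volume is monotone between idle periods, the biting constraints are preserved, and the others stay slack.

**Lemma 1.** *There is $\delta_0>0$ with the following property. Let $\sup|g-f|\le\delta_0$, and let $y\in\mathcal K^\perp$ satisfy $|y-\bar y|\le\delta_0$. For every admissible $u$ and every window schedule $\hat u$,*
$$P_g[u]-P_g[\hat u]\le\sum_i\int_{I_i}\big(y_i-p_i(t,g)\big)(a-\hat a)\,dt.\tag{3.1}$$
*Equality holds exactly when $u$ is a window schedule.*

*Proof.* By the definition of $\mathcal K$ we can write $y_i=\rho_i(C(\tau_i)-\lambda\chi_i)$. Here $C$ is obtained from $\bar C$ by adding a small constant and multiplying its increments on each interior arc by a factor close to one. The number $\lambda$ is close to $\bar\lambda$, and is zero if $\bar\lambda=0$. Put
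$$L(t,u)=u\,(C-g)-(\gamma_{inj}+\lambda)u^+-\gamma_{rel}u^- .$$
Integration by parts gives
$$P_g[u]-P_g[\hat u]=\int\big(L(t,u)-L(t,\hat u)\big)dt+\int(q-\hat q)\,dC+\lambda\int(u^+-\hat u^+)\,dt .$$
The last two terms are non-positive by conditions 2 and 3.

Outside the windows, $\bar u(t)$ is the unique maximiser of $L(t,\cdot)$ by condition 1. Inside a window, a rate of the wrong sign projects to zero. This strictly increases $L$, because the price is away from the opposite edge of the dead zone. After projection, $L$ is affine in $a$ with slope $y_i-p_i(t,g)$. This proves (3.1).

Equality requires that $u=\bar u$ outside the windows, that $u$ equals its projection inside them, and that the last two terms vanish. The last requirement says that $x-\tau\in\mathcal K$. ∎

Taking $g=f$ and $y=\bar y$, we obtain for every window schedule
$$P_f[\bar u]-P_f[u]=\sum_i\int_{I_i}|p_i(t,f)-\bar y_i|\,|a-1_{t<\tau_i}|\,dt\ \ge\ c\,|x-\tau|^2.\tag{3.2}$$

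Both stochastic proofs begin by freezing the forward curve at a stopping time $\zeta$ for which $P(\zeta<T_e)$ is negligible. The frozen curve is again a martingale. By the Cauchy–Schwarz inequality, freezing changes the expected profit of all strategies by a uniformly negligible amount. It changes the RI schedule only on $\{\zeta<T_e\}$. We may therefore work in the frozen model.

## 4 Stochastic exercise with Hölder prices

Extend the curves by $F(t,T)=F(T,T)$ for $T<t$, so that $s=F_{T_e}$. Put $D=F-f$. Fix a small $\varepsilon>0$ and set
$$\delta=\sigma^{1-\varepsilon},\qquad\eta=\delta^{1+H}.$$
Freeze the curve when the $C^H$ norm of $D$ on $[0,t]\times[0,T_e]$ is about to exceed $\delta$. Assume $\Delta\le\eta$.

We use the elementary inequality $\delta|z|^H\le\eta+\delta^H|z|$. It shows that prices are monotone in each window up to an error $O(\eta)$. For $T\le T'$ in $I_i$ and every $t$,
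$$c(T'-T)-K\eta\le p_i(T',F_t)-p_i(T,F_t)\le K(T'-T)+K\eta.\tag{4.1}$$

### 4.1 The linearised problem

Put
$$v=-\sum_{j\text{ free}}\frac{\xi_j}{h_j}\,w^j,\qquad\theta=\tau+v .$$
Let $y^\circ\in\mathcal K^\perp$ have forced coordinates $y^\circ_i=\bar y_i+k_iv_i+\rho_iD(\tau_i,\tau_i)$. Write $\theta^j=E_{\tau_j}\theta$ and $y^j=E_{\tau_j}y^\circ$. Then $\theta^j_i=\theta_i$ for $i\le j$, and
$$y_i^j=\bar y_i+k_i(\theta_i^j-\tau_i)+\rho_iD(\tau_j,\tau_i)\qquad(i\ge j).$$
Indeed, both sides agree at the forced indices, and both are orthogonal to every $w^l$ with $l\ge j$. So (F) applies.

Consequently, for $t\in I_j$, $T\in I_i$ and $i\ge j$,
$$p_i(T,F_t)-y_i^j=\rho_i\big(f(T)-f(\theta_i^j)\big)+O\big(\eta+\delta^H|t-\theta_j|+\delta^H|T-\theta_i^j|\big).\tag{4.2}$$

### 4.2 Where the RI strategy switches

**Lemma 2.** *Outside an event of negligible probability, RI is a window schedule. In $I_j$ it has $a=1$ before $\theta_j-K\eta$ and $a=0$ after $\theta_j+U_j$, where $U_j\ge0$ and $EU_j^2\le K\eta^2$.*

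*Proof.* We use induction over the windows and, within each, over the re-optimisation times. The induction includes the claim that $x_i=\theta_i+O(\eta)$ for completed windows. We call a path *bad*, and stop the induction, if a forced window $j$ has $x_j(t)<x_j$ at a re-optimisation time $t>\theta_j+\sqrt\delta$.

*Step 1: the plan.* Let $t$ be a re-optimisation time, and let $I_j$ be the first window that has not ended. If there is none, Lemma 1 shows that the plan is $\bar u$.

Maximise $P_{F_t}$ over window schedules with the given past. The past can be completed so that it differs from $\bar u$ only within $O(\sqrt\delta)$ of the trigger times. Comparison with this completion and (3.2) show that every maximiser has $|x-\tau|\le K\sqrt\delta$.

The least cost in window $i$ is a convex Lipschitz function of $x_i$, and the constraints on $x$ are linear. Hence there is a multiplier $y\in\mathcal K^\perp$ such that, after time $t$, the plan has $a=1$ where $p_i<y_i$ and $a=0$ where $p_i>y_i$. Put $\hat t=\max(t,\tau_j-\varepsilon_0)$ and $r=x_j-x_j(\hat t)$. Then (4.1) gives
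$$\begin{aligned}
y_i&=p_i(x_i,F_t)+O(\eta)&&\text{for }i>j,\\
y_j&\ge p_j(\hat t+r,F_t)-K\eta&&\text{if }r>0,\\
y_j&\le p_j(\hat t+r,F_t)+K\eta&&\text{if }\hat t+r<\tau_j+\varepsilon_0.
\end{aligned}\tag{4.3}$$
In particular the plan has $a=1$ on $[\hat t,\hat t+r-K\eta]$.

We may take $y-\bar y=O(\sqrt\delta)$, as follows.

- For $i>j$ this is the first line of (4.3).
- If $j$ is free, $y_j$ is determined by $w^j\cdot y=0$.
- If $j$ is forced and $r>0$, use the other two lines of (4.3).
- If $j$ is forced and $r=0$, take $y_j=\bar y_j-K\delta$.
- The vector $(y_i-\bar y_i)_{i\ge j}$ is orthogonal to $\mathcal K_j$, so it extends to an element of $\mathcal K^\perp$ of comparable size.

Lemma 1 now shows that the solutions of the full intrinsic problem are exactly these maximisers.

*Step 2: free windows.* Let $j$ be free and $t\in I_j$. Put $e=x-\theta^j$, $d=y-y^j$ and $\eta_t=\eta+\delta^H|t-\theta_j|$. By (4.2) and (4.3),
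$$d_i=(k_i+o(1))\,e_i+O(\eta_t)\qquad(i>j).$$
By the induction hypothesis, $e=e_jw^j+e'+O(\eta)$ with $e'\in\mathcal K_{j+1}$. From $d\perp\mathcal K_{j+1}$ we get $e'=O(\eta_t)+o(|e_j|)$. From $d\perp w^j$ we then get
$$d_j=-(\kappa_j+o(1))\,e_j+O(\eta_t).\tag{4.4}$$

Suppose that $t<\theta_j-K_1\eta$ and $r\le K\eta+\Delta$, with $K_1$ large. Since $x_j(t)\le t$, we have $e_j<0$, and so $d_j\ge-K\eta_t$. But (4.2) and the last line of (4.3) give $d_j\le-c(\theta_j-t)+K\eta_t$. This is a contradiction. Hence $r>K\eta+\Delta$, and $a=1$ throughout the step. Thus RI has $a=1$ up to $\theta_j-K_1\eta$.

All later plans therefore have $e_j\ge-K_1\eta$, and (4.4) gives $d_j\le K(K_1\eta+\eta_t)$. If $t>\theta_j+K_2\eta$ and $r>0$, the second line of (4.3) gives $d_j\ge c(t-\theta_j)-K\eta_t$. This is impossible for large $K_2$. So we may take $U_j=K_2\eta+\Delta$, and $x_j=\theta_j+O(\eta)$.

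*Step 3: forced windows.* Here $x_j=\theta_j+O(\eta)$ is fixed by the earlier windows. By Step 1, $a=1$ up to $\theta_j-K\eta$. The difficulty is that a rough curve may always show a small dip just ahead, so that RI keeps postponing the remainder. The martingale property makes this unlikely.

Let $t_0<t_1<\dots$ be the re-optimisation times after $\theta_j$. They are stopping times, because $\theta_j$ is known before the window starts. Let $r_m\le K\eta$ be the remainder at $t_m$. Note that $r_{m+1}$ is known at $t_m$. Let $M$ be the first $m$ with $r_{m+1}=0$ or $t_{m+1}>\theta_j+\sqrt\delta$. We may assume $r_0>0$.

Let $\Pi_m$ be the average of $p_j(\cdot,F_{t_m})$ over the planned remainder. The plan uses the cheapest times, so (4.1) gives $\Pi_m=p_j(t_m,s)+O(\eta)$. By Hölder continuity, the prices it uses lie in an interval of length $\omega(r_m)$, where $\omega(r)=K(r+\delta r^H)$. Executing one step therefore raises the average over what is left by at most
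$$\frac{r_m-r_{m+1}}{r_m}\,\omega(r_m)\le\int_{r_{m+1}}^{r_m}\frac{\omega(r)}r\,dr .$$
These amounts sum to $O(\eta)$. The price move over the step leaves that average unchanged in conditional mean, and re-optimising can only lower it. Thus $E_{t_m}(\Pi_M-\Pi_m)\le K\eta$ on $\{m\le M\}$.

On the other hand, (4.1) gives $\Pi_M-\Pi_m\ge c(t_M-t_m)-K\eta$. Hence $E_{t_m}(t_M-t_m)\le K\eta$ on $\{m\le M\}$. Iterating Markov's inequality, we find that $(t_M-t_0)/\eta$ has an exponential tail. This bounds $EU_j^2$ and shows that bad paths have negligible probability. ∎

### 4.3 The loss and the time value

Let $\hat u$ be the RI schedule and $u$ any strategy. Apply Lemma 1 with $g=s$ and $y=y^\circ$. Since $a$ and $\hat a$ are adapted, we obtain, up to a negligible term,
$$EP_s[u]-EP_s[\hat u]\le E\sum_j\int_{I_j}N_j(t)\,(a-\hat a)\,dt,\qquad N_j(t)=E_ty_j^\circ-p_j(t,F_t).$$
The vector $y^\circ$ is affine in finitely many values $D(\tau_l,\tau_i)$. Hence $E_ty^\circ-y^j=O(\delta|t-\tau_j|^H)$.

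By (4.2), $|N_j|\le K(\eta+|t-\theta_j|)$, and $N_j$ has the sign of $\theta_j-t$ when $|t-\theta_j|>K\eta$. By Lemma 2, the integrand can be positive only within $K\eta+U_j$ of $\theta_j$. Therefore $V-V_{RI}\le K\eta^2$.

For the time value we use $x-\tau\in\mathcal K$ to write
$$P_s[\hat u]-P_s[\bar u]=-\sum_i\int_{I_i}\big(p_i(t,s)-\bar y_i\big)\big(\hat a-1_{t<\tau_i}\big)\,dt .$$
By Lemma 2, the expectation of the right side equals
$$-E\sum_i\Big(\rho_iD(\tau_i,\tau_i)\,v_i+\tfrac12k_iv_i^2\Big)+O(\delta\eta)=\sum_{j\text{ free}}\frac{E\xi_j^2}{2h_j}+O(\delta\eta).$$
The last step uses $E_{\tau_j}\sum_iw_i^j\rho_iD(\tau_i,\tau_i)=\xi_j$. Since $EP_s[\bar u]=V_{in}$ and $\varepsilon$ is arbitrary, both estimates of Theorem 1 follow. Sharpness is shown in Sec. 6.

## 5 Stochastic exercise with smooth forward curves

We now assume (B), put $\delta=\sigma^{3/4}$, and freeze the curve when $\|F_t-f\|$ reaches $\delta$. We use the Itô formula and the Burkholder inequality in the Hilbert space $\mathcal S$ [14].

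### 5.1 The shifted rule

Let $j$ be free, and let $x$ now list the free coordinates up to $j$. By the implicit function theorem there is a unique $\Theta=\Theta^j(x,g)\in\tau+\mathcal K$ near $\tau$ with these coordinates and with $(p_i(\Theta_i,g))_i\perp\mathcal K_{j+1}$. It gives the best choice of the later switching times.

The marginal gain from postponing switch $j$ at time $t$ is the $C^2$ function
$$z_j(t,x,g)=-p_j(t,g)-\sum_{i>j}w_i^j\,p_i(\Theta_i,g).$$
At $(\tau_j,\tau,f)$ its differential is
$$dz_j=-k_j(dt-dx_j)-\langle w^j,v\rangle-\sum_iw^j_i\rho_i\,dg(\tau_i),\tag{5.1}$$
where $v\in\mathcal K$ is any vector whose free coordinates up to $j$ are $dx$. In particular $\partial_tz_j=-k_j$ and $\partial_{x_j}z_j=-\kappa_j$. We take $\varepsilon_0$ so small that both derivatives stay below $-c$ throughout the windows.

The **shifted rule** is the window schedule that switches once in each forced window and, in each free window, satisfies
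$$a=1\text{ where }Z_j>0,\qquad a=0\text{ where }Z_j<0,\qquad Z_j(t)=z_j(t,x(t),F_t)-\sigma^2b_j .\tag{5.2}$$
We need four of its properties.

*Comparison.* Suppose two paths obey (5.2) with thresholds that differ by at most $\omega$ at all times. If $x_j'(t)-x_j(t)$ exceeds a large multiple of $\omega+\sum_{i<j}|x_i'-x_i|$, then $Z_j'<Z_j$, and hence $a'\le a$. By symmetry and induction on $j$,
$$\sup_t|x'(t)-x(t)|\le K\omega.\tag{5.3}$$

*Existence.* Hold the curve fixed on steps of length $\Delta$. On each step keep $a=1$ until $Z_j\le0$, and then set $a=0$. These paths obey (5.2) with thresholds tending uniformly to $\sigma^2b_j$. By (5.3) they converge to the unique solution, which is adapted.

*Localisation.* Suppose $x_i=\tau_i+O(\delta)$ for $i<j$. Since $x_j(t)\le t$, monotonicity gives $Z_j>\delta$ before $\tau_j-K\delta$. Afterwards $x_j(t)\ge\tau_j-K\delta$, so $Z_j<-\delta$ after $\tau_j+K'\delta$. Hence $x=\tau+O(\delta)$.

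*The case $b=0$ is RI.* At a re-optimisation time with curve $g$, let $j$ be the current or next free index. Consider the plan that keeps $a=1$ until $z_j\le0$ and makes the later switches at $\Theta^j(x,g)$. Choose $y\in\mathcal K^\perp$ with $y_i=p_i(x_i,g)$ at the forced indices. By (F) the same equality holds at the free indices after $j$, and $y_j-p_j(t,g)=z_j(t,x,g)$. The functions $p_i(\cdot,g)$ are strictly increasing in their windows, so Lemma 1 shows that this plan is the unique optimum. If no free index remains, the same $y$ certifies the forced plan. Thus RI with step $\Delta$ is the scheme used for existence, and $V_{RI}=V_0$ in the frozen model.

### 5.2 An upper bound for competing strategies

Put $\tilde s(t)=f(0)+\int_0^t\partial_TF(r,r)\,dr$. Then $s-\tilde s$ is a martingale starting at zero, and $\tilde s=f+O(\delta)$ in $C^1$. Since $\int u\,dt$ is fixed, $EP_s[u]=EP_{\tilde s}[u]$ for every strategy.

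For the shifted rule, let $y\in\mathcal K^\perp$ have forced coordinates $y_i=p_i(x_i,\tilde s)$. Apply Lemma 1 with $g=\tilde s$. The forced windows contribute non-positive terms, since $p_i(\cdot,\tilde s)$ is increasing. Hence, for any strategy $u'$,
$$EP_s[u']-V_b\le E\sum_{j\text{ free}}\int_{I_j}N_j\,(a'-a)\,dt,\qquad N_j(t)=E_ty_j-p_j(t,\tilde s).\tag{5.4}$$

Call $\{|t-\tau_j|\le K_0\delta\}$ the *core* of the window. For large $K_0$, outside the core both $Z_j$ and $N_j$ have the sign of $\tau_j-t$, and $|Z_j|\ge\delta$. Only the cores can therefore contribute positively to (5.4).

One convention is needed in class (C). The volatility is $\bar\nu+O(\delta)$ only before the freezing time $\zeta$. We therefore allow an error $o(\sigma^2)$ in a conditional estimate at time $t$ to include a term $K\,P(\zeta<T_e\mid\mathcal F_t)$. This term is a martingale with negligible mean. It is preserved by conditioning and drops out of the final expectations.

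### 5.3 Crossing the trigger

In the core, the Itô formula and (5.1) give
$$dZ_j=-\big(k_j+\kappa_ja+O(\delta)\big)\,dt+\sigma\,\psi_t\cdot dW,\tag{5.5}$$
with $|\psi|\le K$. In class (C), $\psi=-\beta_j(\tau_j)+o(1)$ before $\zeta$. Let $R_j(t)=x_j-x_j(t)$ be the remaining time spent in the earlier regime.

**Lemma 3.** *Let $t$ be a stopping time in the core with $Z_j(t)\le0$, and fix $A>0$.*

*(a) $E_tR_j(t)^p=O(\sigma^{2p})$ for every $p\ge1$. The expected time spent in $\{|Z_j|\le A\sigma^2\}$ is at most $K(1+A)\sigma^2$.*

*(b) In class (C), for $A\le1$ that expected time is at most $KA\sigma^2+o(\sigma^2)$. Moreover,*
$$\sigma^2m_j+Z_j(t)/h_j-o(\sigma^2)\le E_tR_j(t)\le\sigma^2m_j+o(\sigma^2).$$

*Proof.* The drift in (5.5) is at most $-c$. Start from a level at most $A\sigma^2$. By the exponential martingale inequality, the time until the last visit to $[-A\sigma^2,\infty)$ has an exponential tail on the scale $(A+\sup|\psi|^2)\sigma^2$. This proves (a). It also proves (b) when $\beta_j(\tau_j)=0$.

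Let $\beta_j(\tau_j)\neq0$. Apply Tanaka's formula from the first visit to a level in $[-\sigma^2,\sigma^2]$. By the estimate just made, the expected local time at that level is $O(\sigma^2)$. The occupation formula then gives the first claim of (b).

For the second claim, use the convex $C^1$ function
$$G(z)=\begin{cases}\sigma^2m_j+z/h_j,&z\ge0,\\ \sigma^2m_j\exp\big(z/(\sigma^2m_jh_j)\big),&z<0.\end{cases}$$
Where $Z_j>0$, the drift of $G(Z_j)$ is $-1+o(1)$. Where $Z_j<0$, it is $o(1)\exp(Z_j/(\sigma^2m_jh_j))$, by the choice of $m_j$. Summing the estimate above over bands shows that this exponential has conditional expected integral $O(\sigma^2)$. No time is spent at zero before $\zeta$, and $G(Z_j)$ is negligible at the end of the core. Thus $E_tR_j(t)=G(Z_j(t))+o(\sigma^2)$, and both bounds follow. ∎

### 5.4 The stochastic marginal value

Define numbers $n_j$, for free $j$, by the triangular system
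$$\sum_{l\text{ free}}w_l^j\,n_l=b_j-b_j^*.\tag{5.6}$$

**Lemma 4.** *In the core, $N_j=\vartheta Z_j+O(\sigma^2)$ for a process $\vartheta$ with $c\le\vartheta\le1$. In class (C), for such a process,*
$$N_j=\vartheta Z_j+\sigma^2n_j+o(\sigma^2).$$

*Proof.* We use backward induction on $j$. For free $l$, let $T_l$ be the first zero of $Z_l$, so that $x_l=T_l+R_l(T_l)$. For forced $i$, let $T_i=x_i$. All of these are stopping times.

From $w^j\cdot y=0$ we obtain
$$N_j(t)+\sum_{l>j\text{ free}}w_l^j\,E_tN_l(T_l)=-p_j(t,s)-\sum_{i>j}w_i^j\,E_t\,p_i(T_i,s).\tag{5.7}$$
Here $\tilde s$ has been replaced by $s$, using optional stopping and $\sum_iw_i^j\rho_i=0$.

Suppose first that $Z_j(t)\le0$. Put $\Theta=\Theta^j(x(t),F_t)$ and $d_i=T_i-\Theta_i$. Let $v=x-\Theta\in\mathcal K_j$ be the final switching times minus the planned ones, so that $v_j=R_j(t)$. For free $l>j$,
$$z_l\big(T_l,(x_{<l},T_l),F_{T_l}\big)=\sigma^2b_l,\qquad z_l\big(\Theta_l,\Theta_{\le l},F_t\big)=0 .$$
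Expand the first expression about the second. The coefficients are known at time $t$ and lie within $O(\delta)$ of those in (5.1). In particular the coefficient of $d_l$ is $-h_l+O(\delta)$.

Induction on $l$ and Lemma 3(a) show first that all conditional $L^p$ norms of the $d_i$ are $O(\sigma)$. The quadratic remainders are then $O(\sigma^2)$ in conditional mean. Since $E_t(F_{T_l}-F_t)=0$, a second induction gives $E_td_i=O(\sigma^2)$. Forced indices are covered by linearity.

In class (C) the same expansion gives $\langle w^l,v\rangle=-\sigma\int_t^{\tau_l}\beta_l\cdot dW+o(\sigma)$ in conditional $L^2$. Expanding $v$ in the basis $w^l$, we find
$$d_i=\sigma\int_t^{\tau_i}\mu_i\cdot dW+o(\sigma).\tag{5.8}$$

Next expand the spot price in the delivery time:
$$s(T_i)=F(T_i,\Theta_i)+\partial_TF(T_i,\Theta_i)\,d_i+\tfrac12\big(f''(\tau_i)+O(\delta)\big)\,d_i^2 .$$
The first term has conditional mean $F(t,\Theta_i)$. Split the slope in the second term into $\partial_TF(t,\Theta_i)$ and its martingale increment. In class (B) this shows that $E_tp_i(T_i,s)-p_i(\Theta_i,F_t)=O(\sigma^2)$. Then (5.7) gives $N_j=Z_j+O(\sigma^2)$. In class (C), Eq. (5.8) yields
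$$E_tp_i(T_i,s)-p_i(\Theta_i,F_t)=k_iE_td_i+\sigma^2\int_{\tau_j}^{\tau_i}\Gamma_i\,dr+o(\sigma^2).$$

By Lemma 3(b), $E_td_i=E_tv_i-\sigma^2m_i+o(\sigma^2)$. Also $\langle w^j,v\rangle=h_jv_j$, so that $\sum_{i>j}w_i^jk_iv_i=\kappa_jR_j(t)$. By (2.1), the right side of (5.7) therefore equals
$$Z_j(t)-\kappa_j\big(E_tR_j(t)-\sigma^2m_j\big)+\sigma^2(b_j-b_j^*)+o(\sigma^2).$$
By Lemma 3(b), the first two terms equal $\vartheta Z_j+o(\sigma^2)$ with $k_j/h_j\le\vartheta\le1$. The induction hypothesis gives $N_l(T_l)=\sigma^2n_l+o(\sigma^2)$. The claim now follows from (5.6).

Suppose finally that $Z_j(t)>0$, and let $T$ be the next zero of $Z_j$. Then
$$N_j(t)=E_tN_j(T)+(k_j+O(\delta))\,E_t(T-t),\qquad Z_j(t)=(h_j+O(\delta))\,E_t(T-t).$$
The first case, applied at $T$, gives the claim with $\vartheta=k_j/h_j+O(\delta)$. ∎

### 5.5 Proof of Theorem 2

The integrand in (5.4) can be positive only where $N_jZ_j\le0$. By Lemma 4, both $N_j$ and $Z_j$ are $O(\sigma^2)$ there. By Lemma 3(a), this set has expected length $O(\sigma^2)$. Thus $V-V_b=O(\sigma^4)$, which proves the statement for class (B).

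In class (C) with $b=b^*$, all $n_j$ vanish, so $N_j=o(\sigma^2)$ on the same set. Hence
$$V-V_{b^*}=o(\sigma^4).\tag{5.9}$$

Now compare two shifts with $|b'-b|\le\epsilon$, where $\epsilon$ is small. By (5.3), $|Z_j'-Z_j|\le K\epsilon\sigma^2$. So $a'\ne a$ only where $|Z_j|\le K\epsilon\sigma^2$. Eq. (5.4) and Lemmas 3(b) and 4 give
$$V_{b'}-V_b\le\sigma^2\sum_{j\text{ free}}n_j\,E(x_j'-x_j)+K\epsilon^2\sigma^4+o(\sigma^4).\tag{5.10}$$

To evaluate the sum, fix a free $j$ and let $S=\min(T_j,T_j')$. Put $v^0=x'-x-(x_j'-x_j)w^j$. Up to time $S$, both rules have $x_j(t)=t$. By (5.1),
$$Z_j'(S)-Z_j(S)=-\langle w^j,v^0\rangle-\sigma^2(b_j'-b_j)+o(\sigma^2).$$
Both $Z_j(S)$ and $Z_j'(S)$ are $O(\sigma^2)$. Optional stopping in (5.5) therefore gives
$$h_j\,E(T_j'-T_j)=E\big(Z_j'(S)-Z_j(S)\big)+o(\sigma^2).$$
By Lemma 3(b), $E(x_j-T_j)$ and $E(x_j'-T_j')$ both equal $\sigma^2m_j+o(\sigma^2)$. Combining these facts,
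$$E\langle w^j,x'-x\rangle=-\sigma^2(b_j'-b_j)+o(\sigma^2).$$

Expand $x'-x$ in the basis $w^j$ and use (5.6). Then (5.10) becomes
$$V_{b'}-V_b\le-\sigma^4\sum_{j\text{ free}}\frac{(b_j-b_j^*)(b_j'-b_j)}{h_j}+K\epsilon^2\sigma^4+o(\sigma^4).$$
Exchanging $b$ and $b'$ gives the matching lower bound. The constant $K$ is uniform on bounded sets of shifts. Sum over steps of size $\epsilon$ along the segment from $b^*$ to $b$. Let $\sigma\to0$ and then $\epsilon\to0$. Together with (5.9), this proves (2.2). ∎

## 6 Two lower bounds

Both examples have $T_e=4$, rates $\pm1$, $\gamma_{inj}=\gamma_{rel}=1$, $Q_{start}=Q_{end}=Q_{min}=0$ and no cycle constraint. Fix a constant $\bar C$. Choose a smooth $f$ that lies below $\bar C-1$ on $(1,2)$, above $\bar C+1$ on $(3,4]$, and strictly between these levels on $[0,1)\cup(2,3)$. Near $1,2,3$ let it be linear with slopes $-1,1,1$. The intrinsic schedule injects on $[1,2]$ and releases on $[3,4]$.

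Let
$$F(t,T)=f(T)+\sigma B_t\,\phi(T),\qquad B_t=\int_0^t\varphi\,dW .$$
Here $\varphi$ is smooth and supported in $(1.4,1.6)$, with $\int\varphi^2=1$, and $\phi$ vanishes on $[0,2.5]$. Thus a standard normal variable $B=B_2$ is revealed during the injection. We discard the event $\sup|B_t|>\log(1/\sigma)$, whose probability is negligible.

RI starts injecting at time $1$ and stops at some time $2+\sigma Y$. A competitor may start and stop earlier by a deterministic amount $\sigma z$, and release exactly as RI does. Relative to the intrinsic schedule, its extra injection cost is
$$\bar C\sigma Y+\tfrac12\sigma^2\big(z^2+(Y-z)^2\big).$$
It therefore gains $\sigma^2(zY-z^2)$ over RI. With $z=EY/2$ we get, up to a negligible term,
$$V-V_{RI}\ge\tfrac14\sigma^2(EY)^2.\tag{6.1}$$

**The exponent in Theorem 1.** Take $Q_{max}=2$, so that $f$ is regular. Take $\phi\in C^H$ with $\phi(T)=1+\operatorname{sgn}(3-T)\,|3-T|^H$ near $T=3$. The final trigger price is $\bar C+\sigma Y$. Gas is therefore released at time $3-\sigma v$ when
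$$v<B-Y+\sigma^HB\operatorname{sgn}(v)\,|v|^H .$$
The extra released volume must equal $\sigma Y$. Hence $Y$ and the boundary points of this set equal $B/2+O(\sigma^H(1+B^2))$. Substituting this back gives
$$Y=B/2+\sigma^H|B/2|^{1+H}+O\big(\sigma^{H+H^2}(1+B^2)\big).$$
So $EY\ge c\sigma^H$, and (6.1) completes the proof of Theorem 1.

**An irregular curve.** Take $Q_{max}=1$, and take $\phi$ smooth with $\phi=1$ near $T=3$. The intrinsic schedule now just fills the storage, but the trigger price does not rise on the upper arc. Condition 2 fails.

RI has $Y=\min(0,B/2)$. To see this, use the trigger price $\bar C+\sigma Y$ for the injection and $\bar C+\sigma(B-Y)$ for the release. The two agree unless the storage is filled, and in that case the trigger rises. The identity in the proof of Lemma 1 shows that this plan is the unique optimum. The same argument applies with $B_t$ at intermediate times.

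Up to negligible terms,
$$V_{RI}-V_{in}=\sigma^2E(BY-Y^2)=\frac{\sigma^2}8,\qquad V-V_{RI}\ge\frac{\sigma^2}{32\pi}.$$
This gives the ratio $1/(1+4\pi)$ in Theorem 3. The first statement of that theorem is proved in the Appendix.

## 7 Discussion

- **Why RI works.** To leading order, a regular storage contract is a portfolio of squared calendar spreads, one for each free trigger time. This linearised problem is certainty equivalent, and RI follows its solution. In class (A), the share of time value that RI loses tends to zero whenever some $E\xi_j^2$ is of order $\sigma^2$. In class (B) that share is then $O(\sigma^2)$.

- **What RI misses.** The term $\kappa_jm_j$ in (2.1) arises because the spot price recrosses the trigger after the first crossing. The holder then returns to the earlier regime for an expected time of about $\sigma^2m_j$, which the intrinsic plan ignores. The other terms arise because today's decision moves the later trigger times, and with them the remaining time value.

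- **A seasonal storage.** Suppose $f$ is regular, there is no cycle constraint, and an empty storage is filled in one run $[\tau_1,\tau_2]$ at rate $r$. Put $g_i=|f'(\tau_i)|$. In the one-factor model put $\Sigma=f(\tau_1)\big(1-e^{-\alpha(\tau_2-\tau_1)}\big)$. This run contributes
$$\sigma^4\,\frac{r\,g_2^2\,\Sigma^4}{8g_1^2(g_1+g_2)^3}$$
to the loss, so the fourth order is attained for $\alpha>0$. Near $\tau_1$, RI injects when the spot price is below the forward price of the date on which the storage would become full. The corrected rule adds $\sigma^2g_2\Sigma^2/\big(2g_1(g_1+g_2)\big)$ to that forward price. It starts slightly earlier, which leaves room to pause if the spot price rises.

- **When RI needs care.** A volume bound that is reached with no change in the trigger price is an option at the money. In the example of Sec. 6 this costs RI more than 7% of the time value as $\sigma\to0$. The estimates of Theorems 1 and 2 are therefore not uniform in $f$.

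- **Scope.** We have not treated zero operating costs, volume dependent rates or price jumps. Forward curves that are flat at an edge of the dead zone are also excluded.

## Appendix: Regular curves are open and dense

*Openness.* Let $f$ be regular and let $g$ be close to $f$. The implicit function theorem gives $\theta\in\tau+\mathcal K$ near $\tau$ with $y=(p_i(\theta_i,g))_i\in\mathcal K^\perp$. The schedule that switches at $\theta$, together with the pair $(C,\lambda)$ from the proof of Lemma 1, satisfies conditions 1–3 for $g$.

*Density.* It suffices to approximate a non-constant polynomial $f$ by regular curves. An optimal schedule for $f$ exists by weak compactness and concavity.

On an interval $[t_1,t_2]$ where $f$ increases, replace the optimal volume by
$$\min\Big\{q(t_1)+r_{max}(t-t_1),\ \max_{[t_1,t_2]}q,\ q(t_2)+|r_{min}|(t_2-t)\Big\}.$$
This does not lower $q$ and does not increase the injected or released totals. By integration by parts it does not lower the profit. Make the symmetric replacement where $f$ decreases. We obtain a piecewise constant optimal schedule $\bar u$ with values in $\{r_{min},0,r_{max}\}$, and we denote its volume by $\bar q$.

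This schedule never passes directly between injection and release. Cutting such a corner by a height $\epsilon$ would save $(\gamma_{inj}+\gamma_{rel})\epsilon$ at a cost $O(\epsilon^2)$.

Next we construct multipliers. The optimal value is concave and non-decreasing in $c_{max}$. It is also Lipschitz. Indeed, for any admissible $u$ there is an admissible schedule with monotone volume that lies pointwise between $0$ and $u$. It is given by the running maximum or minimum of $q$, stopped at $Q_{end}$. Mixing the two schedules reduces the injected total at a cost of at most $2\sup|f|$ per unit. A supergradient at $c_{max}$ therefore gives $\bar\lambda\ge0$ such that $\bar u$ maximises $P_f[u]-\bar\lambda\int u^+$ without the cycle constraint. If that constraint is slack, then $\bar\lambda=0$.

Away from the switching times, let $l(t)$ be the marginal gain from lowering $\bar u(t)$ and $m(t)$ the marginal cost of raising it:

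| $\bar u(t)$ | $l(t)$ | $m(t)$ |
|---|---|---|
| $r_{max}$ | $f+\gamma_{inj}+\bar\lambda$ | $+\infty$ |
| $0$ | $f-\gamma_{rel}$ | $f+\gamma_{inj}+\bar\lambda$ |
| $r_{min}$ | $-\infty$ | $f-\gamma_{rel}$ |

Write $t\to T$ if $t=T$, or $t<T$ and $\bar q<Q_{max}$ on $[t,T]$, or $T<t$ and $\bar q>Q_{min}$ on $[T,t]$. This relation is transitive. Optimality gives $l(T)\le m(t)$ whenever $t\to T$. For large $K$ define
$$\bar C(t)=\max\Big(-K,\ \sup_{t\to T}l(T)\Big).$$
Then $l\le\bar C\le m$, which is condition 1 with weak inequalities. By transitivity, $\bar C$ is non-increasing where $\bar q<Q_{max}$ and non-decreasing where $\bar q>Q_{min}$. These inequalities also force $\bar C$ to be continuous at the ends of the arcs. For example, at the start $\tau$ of an upper arc,
$$\bar C(\tau-)\ge f(\tau)+\gamma_{inj}+\bar\lambda\ge\bar C(\tau+)\ge\bar C(\tau-).$$

Finally, choose a smooth $C_1$, constant near the switching times, and a number $\lambda_1$ that satisfy conditions 2 and 3 for $\bar u$. Then choose a smooth $f_1$ that crosses their dead zone as condition 1 requires. Take the convex combination of $(f,\bar C,\bar\lambda)$ and $(f_1,C_1,\lambda_1)$, with weight $\epsilon>0$ on the latter.

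The combination satisfies conditions 2 and 3. Its distance from the edges of its dead zone is at least $c\,\epsilon$ times the distance to the nearest trigger time, capped at one. Its trigger price is constant on the trading side of each $\tau_i$, so the curve has non-zero slope there. On the idle side we extend this constant over a short interval, which preserves all the inequalities. Hence $(1-\epsilon)f+\epsilon f_1$ is regular for every $\epsilon\in(0,1]$. This completes the proof of Theorem 3. ∎

## References

[1] D. Lesnik. Intrinsic storage valuation by variational analysis. arXiv:1506.06979, 2015.

[2] D. Lesnik. Storage option an analytic approach. arXiv:1011.1234, 2010.

[3] G. Lai, F. Margot, N. Secomandi. An approximate dynamic programming approach to benchmark practice-based heuristics for natural gas storage valuation. *Operations Research* 58, 2010.

[4] N. Secomandi. Merchant commodity storage practice revisited. *Operations Research* 63, 1131–1143, 2015.

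[5] O. Q. Wu, D. D. Wang, Z. Qin. Seasonal energy storage operations with limited flexibility: the price-adjusted rolling intrinsic policy. *Manufacturing & Service Operations Management* 14, 2012.

[6] H. A. Simon. Dynamic programming under uncertainty with a quadratic criterion function. *Econometrica* 24, 1956.

[7] W. H. Fleming. Stochastic control for small noise intensities. *SIAM Journal on Control* 9, 1971.

[8] M. N. G. Mohamed, S. Chakravorty, R. Goyal, R. Wang. On the feedback law in stochastic optimal nonlinear control. arXiv:2004.01041, 2020.

[9] F. Messerer, K. Baumgärtner, S. Lucia, M. Diehl. Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty. arXiv:2403.04559, 2024.

[10] J. Anunrojwong, A. Kumar, R. Kumar. Trading with the STARS: algorithm design and spectrum of fundamental limits for trading with storage. arXiv:2610.07285, 2026.

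[11] A. A. Agrachev, G. Stefani, P. Zezza. Strong optimality for a bang-bang trajectory. *SIAM Journal on Control and Optimization* 41, 2002.

[12] P. Dorato, C.-M. Hsieh, P. N. Robinson. Optimal bang-bang control of linear stochastic systems with a small noise parameter. *IEEE Transactions on Automatic Control* 12, 1967.

[13] V. E. Beneš, L. A. Shepp, H. S. Witsenhausen. Some solvable stochastic control problems. *Stochastics* 4, 1980.

[14] G. Da Prato, J. Zabczyk. *Stochastic Equations in Infinite Dimensions*. Cambridge University Press, 1992.
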